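\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\ep}{\varepsilon_{\mathcal T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wt}{\widetilde}

\title{Error estimates for the tree structure algorithm under weak
semiconcavity: the role of the state and control dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Programming in discrete time, on which the tree structure algorithm
rests, approximates the value function of a finite horizon control problem
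with order one when the costs are semiconcave and the vector field is
$C^{1,1}$. We study how the error depends on the state dimension $d$ and the
control dimension $m$ when this regularity is weakened or dropped. The control
set is compact, and the data are bounded and Lipschitz in state and time. The
vector field is $\theta$-H\"older in the control, and second differences in
the state are of order $1+\alpha$ (from above for the costs, in norm for the
vector field). Here $\theta,\alpha\in[0,1]$, and the value $0$ imposes no
restriction. For $N$ Euler steps of size $\dt$ we prove the error bound
\[
C\Big[\dt+\big(n^{\frac12-\frac{\theta}{m+\theta}}\,\dt\big)^{1+\alpha}\Big],
\qquad n=\min\{d,N\},
\]
with $C$ independent of $d$ and $N$, and we give examples attaining it up to a
constant for all $d$ and $N$. The one exception is $m=\theta=1$, $\alpha=0$,
where our upper bound has an extra factor $\sqrt{1+\log n}$. In particular, for
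$\theta=1$, order one holds uniformly in $d$ for every $\alpha>0$ if $m=1$, and
exactly for $\alpha\ge(m-1)/(m+3)$ if $m\ge2$.
\end{abstract}

\section{Introduction}

Dynamic Programming (DP) describes an optimal control problem through its
value function $v$, the viscosity solution of a Hamilton--Jacobi--Bellman
equation (see \cite{BCD97}). Solving this equation on a grid is out of reach
when the dimension $d$ of the state is large. The tree structure algorithm
(TSA) of Alla, Falcone and Saluzzi \cite{AFS19} needs no such grid, because it
computes the time-discrete value function $V$ along the Euler trajectories
issued from a given point. It is meant for problems with many state variables
and a small number $m$ of control variables. An error estimate for it should
therefore say how the error depends on $d$, and whether a small $m$ helps.

For Lipschitz data, viscosity techniques give $|v-V|=O(\sqrt{\dt})$. This was
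shown by Capuzzo Dolcetta and Ishii \cite{CI84} for the infinite horizon problem
and by Falcone and Giorgi \cite{FG99} for the finite horizon. The order rises
to one if the costs are semiconcave and the vector field is $C^{1,1}$. This is
in \cite{CI84} for the infinite horizon, and for the finite horizon it is the
main theorem of Saluzzi, Alla and Falcone \cite{SAF22}, our starting point.
Recent estimates for fully discrete schemes use other hypotheses. De Frutos and
Novo \cite{dFN26} assume that the set of velocities and running costs is
convex, and the bound of Alla and Mayer \cite{AM26} contains the oscillation of
the control over a time step.

A second line of work concerns differential inclusions. The Euler scheme has
order one for convex velocity sets \cite{DF89}. For nonconvex ones, Grammel
\cite{G03} obtained order $1/2$, and Sandberg \cite{S08,S09} obtained order one
with a constant of size $d^2$; see also \cite{V15}. If time and running cost
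are added to the state, Sandberg's theorem gives $|v-V|\le Cd^2\dt$ without
semiconcavity. He also showed that the constant for inclusions cannot in
general grow more slowly than $\sqrt d$. For finitely many control values there
are first order bounds whose constants depend on the number of these values
\cite{S09,SBD12}. Note that $d^2\dt$ improves on $\sqrt{\dt}$ only when
$\dt<d^{-4}$, which is far from the regime of the TSA.

We prove one estimate covering the whole range between Lipschitz and
semiconcave data. Suppose that the control set is compact and that the data are
bounded and Lipschitz in state and time. Suppose also that the vector field is
$\theta$-H\"older in the control, and that the second difference conditions of
\cite{SAF22} hold in the state variable with exponent $1+\alpha$ in place of
$2$. These last two conditions are empty for $\theta=0$ and $\alpha=0$,
respectively. With $N$ time steps and $n=\min\{d,N\}$, we show that
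\begin{equation}\label{main}
\sup_{\R^d\times[0,T]}|v-V|\le C\Big[\dt+\big(\Phi(n)\,\dt\big)^{1+\alpha}\Big],
\qquad
\Phi(n)=\begin{cases}
\sqrt{1+\log n}&\text{if }m=\theta=1,\\
n^{\frac12-\frac{\theta}{m+\theta}}&\text{otherwise.}
\end{cases}
\end{equation}
The constant depends on the bounds for the data in the Euclidean norm, but not
on $d$ or $N$. Unless $(m,\theta,\alpha)=(1,1,0)$, the right-hand side is the
worst-case error in this class, up to a constant, for every $d$ and $N$. In the
excluded case we do not know whether the logarithm is needed. For a vector
field which is Lipschitz in the control, \eqref{main} gives the following.
\begin{center}
\begin{tabular}{cccc}
\toprule
$m$ & error for $\alpha=0$ & the same, uniformly in $d$ & order one uniformly in $d$\\
\midrule
$1$ & $\dt\sqrt{1+\log d}$ & $\dt\sqrt{1+\log N}$ & if $\alpha>0$\\[2pt]
$2$ & $d^{1/6}\dt$ & $\dt^{5/6}$ & iff $\alpha\ge1/5$\\[2pt]
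$\ge2$ & $d^{\frac12-\frac1{m+1}}\dt$ & $\dt^{\frac12+\frac1{m+1}}$
 & iff $\alpha\ge\frac{m-1}{m+3}$\\
\bottomrule
\end{tabular}
\end{center}
For $\theta=0$, \eqref{main} contains the estimate of \cite{SAF22} when
$\alpha=1$, and the bound $C\sqrt d\,\dt$ when $\alpha=0$. In between it gives
the uniform order $(1+\alpha)/2$, which we regard as belonging to the method of
\cite{CI84}. The main new point is the gain produced by the finite dimension of
the control, and the way it combines with $\alpha$ and $d$.

The proof replaces a measurable control by a random piecewise constant one
whose errors at different steps cancel. The randomness occurs only in the
analysis, and the algorithm is unchanged. Our main external tool is a vector
balancing theorem of Kulkarni, Reis and Rothvoss \cite{KRR24}, which builds on
work of Banaszczyk \cite{B12}. We combine it with two known devices from
discrepancy theory: repeated halving \cite{LSV86}, as used for quadrature in
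\cite{DM24,BJ24}, and factorization through a Euclidean ball \cite{MNT20}. A
discrete adjoint equation then shows that the rounding error affects the
expected cost only through its power $1+\alpha$, up to $O(\dt)$.

Section~\ref{sec:dp} fixes the problem, the assumptions and the algorithm.
Section~\ref{sec:err} proves \eqref{main} and extends it to discrete controls
and pruned trees. Section~\ref{sec:tests} contains the examples giving the
lower bound, and Section~\ref{sec:con} lists what remains open.

\section{Dynamic Programming and the tree structure}\label{sec:dp}

Let $U$ be a nonempty compact subset of $\R^m$. After an affine change of
variable we may assume $U\subset[0,1]^m$. For a measurable control
$u:[t,T]\to U$, let $y$ solve
\[
\dot y(s)=f(y(s),u(s),s),\qquad y(t)=x\in\R^d.
\]
Given $\lambda\ge0$, the cost and the value function are
\[
J_{x,t}(u)=\int_t^TL(y(s),u(s),s)e^{-\lambda(s-t)}ds+g(y(T))e^{-\lambda(T-t)},
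\qquad v(x,t)=\inf_uJ_{x,t}(u).
\]
All vector norms are Euclidean. The functions $f,L,g$ are continuous, and there
is $K\ge1$ such that, for all values of the arguments,
\begin{equation}\tag{H1}\label{H1}
\begin{gathered}
|f|,\ |L|,\ |g|\le K,\qquad |g(x)-g(y)|\le K|x-y|,\\
|f(x,a,s)-f(y,a,t)|,\ \ |L(x,a,s)-L(y,a,t)|\le K(|x-y|+|s-t|).
\end{gathered}
\end{equation}
Any further regularity is measured by two exponents $\theta,\alpha\in[0,1]$.
The first concerns the control:
\begin{equation}\tag{H2}\label{H2}
|f(x,a,t)-f(x,a',t)|\le2K|a-a'|^\theta .
\end{equation}
The second concerns the differences $\delta_z^2G(x)=G(x+z)-2G(x)+G(x-z)$, taken
in the state variable only:
\begin{equation}\tag{H3}\label{H3}
\delta_z^2L\le2K|z|^{1+\alpha},\qquad
\delta_z^2g\le2K|z|^{1+\alpha},\qquad
|\delta_z^2f|\le2K|z|^{1+\alpha}.
\end{equation}
Condition \eqref{H1} implies \eqref{H2} with $\theta=0$ and \eqref{H3} with
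$\alpha=0$. In \cite{SAF22}, \eqref{H3} is required with $\alpha=1$, jointly in
$(x,t)$. The Lipschitz continuity of $f$ and $L$ in time is also used in the
proof given there. No convexity is assumed. We set
\[
\sigma=\frac{\theta}{m+\theta}\in\Big[0,\frac12\Big],
\]
so that $\sigma=1/2$ exactly when $m=\theta=1$. The function $\Phi$ in
\eqref{main} is nondecreasing and satisfies $1\le\Phi(n)\le\sqrt n$. From now
on, $C$ denotes constants depending only on $K,T,\lambda,m,\theta,\alpha$.

\subsection{The discrete problem and the tree}

Let $\dt=T/N$ and $t_k=k\dt$. As in \cite{SAF22}, the discrete value function
is defined by $V(\cdot,T)=g$ and, for $s\in[t_k,t_{k+1})$ and $h=t_{k+1}-s$, by
\begin{equation}\label{scheme}
V(x,s)=\min_{a\in U}\big\{hL(x,a,s)+e^{-\lambda h}V(x+hf(x,a,s),t_{k+1})\big\}.
\end{equation}
Thus $V(x,0)$ is the minimum over $(u^0,\dots,u^{N-1})\in U^N$ of
\begin{equation}\label{Jdt}
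J^{\dt}=\dt\sum_{k=0}^{N-1}e^{-\lambda t_k}L(y^k,u^k,t_k)+e^{-\lambda T}g(y^N),
\qquad y^{k+1}=y^k+\dt f(y^k,u^k,t_k),\quad y^0=x.
\end{equation}

The TSA replaces $U$ by a finite subset $U^{\Delta u}$ such that each point of
$U$ is within distance $\Delta u$ of it. The root of the tree is $x$. A node
$\zeta$ of level $k$ has a child $\zeta+\dt f(\zeta,a,t_k)$ for each
$a\in U^{\Delta u}$. Pruning with tolerance $\ep\ge0$ allows a child to be
replaced by an existing node of level $k+1$ at distance at most $\ep$. The
recursion \eqref{scheme} is then run along the edges, and we write $V^P(x,0)$
for the value obtained at the root.

\section{Error estimates for the Euler discretization}\label{sec:err}

We prove the two sides of \eqref{main} separately, in Theorems~\ref{thm:easy}
and~\ref{thm:main}. In both proofs it is enough to consider the initial time
$0$ and $\lambda=0$, provided that the horizon $t_N=N\dt$ enters the constants
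only through the inequality $N\dt\le T$.

Indeed, a problem starting at $t_k$ is one with $N-k$ steps, and $\Phi$ is
nondecreasing. The discount factors can be absorbed in $L$ and $g$, which
replaces $K$ by $(1+\lambda)K$. Finally, let $s\in(t_k,t_{k+1})$ and let $x'$
be the point reached by a minimizer in \eqref{scheme}. Since $|V|\le K(1+T)$,
we have $|V(x,s)-V(x',t_{k+1})|\le C\dt$. The same inequality holds for $v$,
which is $C$-Lipschitz by Gr\"onwall's lemma and the DP principle. Hence a
one-sided bound at the grid times extends to all times at the price of $C\dt$.

We begin with an averaged Euler scheme. Given a measurable control $u$, let
$\mu_k$ be the distribution of $u(s)$ when $s$ is uniform in $[t_k,t_{k+1})$.
Put $\bar y^0=x$ and
\begin{equation}\label{avg}
\bar y^{k+1}=\bar y^k+\dt\int f(\bar y^k,a,t_k)\,d\mu_k(a),\qquad
\bar J(u)=\dt\sum_{k=0}^{N-1}\int L(\bar y^k,a,t_k)\,d\mu_k(a)+g(\bar y^N).
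\end{equation}
The following estimate is classical (compare \cite{DF89}).

\begin{proposition}\label{prop:avg}
Assume \eqref{H1} and $\lambda=0$. Then $|J_{x,0}(u)-\bar J(u)|\le C\dt$ for
every measurable control $u$.
\end{proposition}

\begin{proof}
Let $r_k=|y(t_k)-\bar y^k|$. For $s\in[t_k,t_{k+1}]$ we have
\[
|y(s)-\bar y^k|+|s-t_k|\le r_k+(K+1)\dt .
\]
Since $\bar y^{k+1}-\bar y^k=\int_{t_k}^{t_{k+1}}f(\bar y^k,u(s),t_k)\,ds$, it
follows that $r_{k+1}\le(1+K\dt)r_k+K(K+1)\dt^2$. Hence $r_k\le C\dt$. The
displayed inequality and the Lipschitz continuity of $L$ and $g$ give the claim.
\end{proof}

This yields the first side of \eqref{main}, which is Theorem~3.1 of
\cite{SAF22}.

\begin{theorem}\label{thm:easy}
Under \eqref{H1}, $v-V\le C\dt$ on $\R^d\times[0,T]$.
\end{theorem}

\begin{proof}
Take a minimizer $(u^k)$ of \eqref{Jdt} and let $u=u^k$ on $[t_k,t_{k+1})$.
Then $\bar J(u)=V(x,0)$, so $v(x,0)\le J_{x,0}(u)\le V(x,0)+C\dt$.
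\end{proof}

For the other side we must replace each measure $\mu_k$ by a single control
value. This requires some preparation, starting with a result that we quote.

\begin{lemma}[Kulkarni, Reis and Rothvoss {\cite[Theorem 1]{KRR24}}]\label{lem:KRR}
Let $b_1,\dots,b_P$ be vectors of norm at most $1$ in a Euclidean space of any
finite dimension. There are random signs
$\epsilon_1,\dots,\epsilon_P\in\{-1,1\}$ such that each partial sum
$X_i=\sum_{l\le i}\epsilon_lb_l$ satisfies
$\E\exp\big((z\cdot X_i)^2/100\big)\le2$ for all unit vectors $z$.
\end{lemma}

We use only the consequence $\E(z\cdot X_i)^2\le100|z|^2$ for all $z$.
Multiplying all the signs by one independent fair sign, we may also assume that
$\E\epsilon_l=0$.

Call a probability measure on $U$ \emph{dyadic} if it is the uniform
distribution on a list of $2^\nu$ points for some integer $\nu\ge0$, with
repetitions allowed. If $u^k$ is a random point with law $\mu_k$ and $w_k$ is a
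map on $U$, we write
\[
\wt w_k=w_k(u^k)-\int w_k\,d\mu_k .
\]
The Hilbert--Schmidt norm of a matrix is denoted by $\|\cdot\|_{\HS}$.

\begin{lemma}\label{lem:round}
Let $\mu_0,\dots,\mu_{N-1}$ be dyadic, and let $\Psi_k:U\to\R^D$ satisfy
$|\Psi_k|\le1$. There are random points $u^0,\dots,u^{N-1}$, with $u^k$ of law
$\mu_k$, for which the following hold, where $Z_i=\sum_{k<i}\wt\Psi_k$.
\begin{itemize}
\item[(a)] $\E|AZ_i|^2\le300\|A\|_{\HS}^2$ for all $i\le N$ and all matrices
$A$ with $D$ columns.
\item[(b)] $\E\big|\sum_{k<N}\wt w_k\big|^2\le1800N$ for all maps
$w_k:U\to\R^d$ with $|w_k|\le1$.
\item[(c)] $|\E[\wt w_i\cdot Z_i]|\le30$ for all $i<N$ and all maps
$w_i:U\to\R^D$ with $|w_i|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
By repeating points, we may assume that all the lists have length $2^\nu$. We
halve them in rounds $j=\nu,\nu-1,\dots,1$, and $u^k$ will be the last point
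left in the $k$-th list.

Before round $j$ each list has $2^j$ points. Split it into $2^{j-1}$ pairs, and
record a pair from the $k$-th list as $\pi=(k,a,a')$, with $k(\pi)=k$. For a
family of maps $w=(w_k)$ put $w(\pi)=w_k(a)-w_k(a')$. Order all the pairs so
that $k(\pi)$ is nondecreasing, and let $\mathbf e_\pi$ be orthonormal vectors
indexed by them. The vectors $\frac13(\Psi(\pi),\mathbf e_\pi)$ have norm at
most $\sqrt5/3<1$. Conditionally on the earlier rounds, draw signs
$\epsilon_\pi$ for them by Lemma~\ref{lem:KRR}. Keep $a$ if $\epsilon_\pi=1$,
and keep $a'$ otherwise.

Let $\E_j$ be the expectation given the earlier rounds. Then
$\E_j\epsilon_\pi=0$ and
\begin{equation}\label{cond}
\E_j\Big(z\cdot\sum_{k(\pi)<i}\epsilon_\pi\Psi(\pi)\Big)^2\le900|z|^2,
\qquad
\E_j\Big(\sum_\pi c_\pi\epsilon_\pi\Big)^2\le900\sum_\pi c_\pi^2,
\end{equation}
whenever $z\in\R^D$ and $c_\pi\in\R$ are determined by the earlier rounds.
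Round $j$ changes the average of $w_k$ over the $k$-th list by
\[
D_jw_k=2^{-j}\sum_{k(\pi)=k}\epsilon_\pi w(\pi).
\]
Hence $\wt w_k=\sum_jD_jw_k$ is a sum of martingale differences. In particular
$\E\wt w_k=0$ for every $w_k$, so $u^k$ has law $\mu_k$. Moreover, products of
terms from different rounds have mean zero. It therefore suffices to bound the
contribution of each round to (a), (b) and (c), and to sum over $j\ge1$.

For (a), apply the first inequality in \eqref{cond} to each row of $A$. Round
$j$ contributes at most $900\cdot4^{-j}\|A\|_{\HS}^2$.

For (b), apply the second inequality to each coordinate. There are $N2^{j-1}$
pairs and $|w(\pi)|\le2$, so round $j$ contributes at most
$4^{-j}\cdot900\cdot4\cdot N2^{j-1}=1800N2^{-j}$.

For (c), let $X=\sum_{k(\pi)<i}\epsilon_\pi\Psi(\pi)$. The vectors $w(\pi)$ are
determined by the earlier rounds. Thus \eqref{cond} with $z=w(\pi)$ bounds the
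conditional contribution of round $j$, in absolute value, by
\[
4^{-j}\sum_{k(\pi)=i}\E_j|w(\pi)\cdot X|\le4^{-j}\cdot2^{j-1}\cdot60
=30\cdot2^{-j}.\qedhere
\]
\end{proof}

The dimension of the control enters through the choice of $\Psi_k$. Along a
trajectory, the available velocities depend on only $m+1$ parameters, however
large $d$ is. The next lemma exploits this. Its last case uses the frequency
splitting behind the Brezis--Gallou\"et inequality \cite{BG80}.

\begin{lemma}\label{lem:fact}
Let $\phi_0,\dots,\phi_{N-1}:U\to\R^d$ satisfy
\begin{equation}\label{phi}
|\phi_k|\le1,\qquad|\phi_k(a)-\phi_l(a')|\le\frac{|k-l|}N+|a-a'|^\theta .
\end{equation}
For every integer $n\ge1$ there are a matrix $A$, a number $\eta\ge0$, and
vector-valued maps $\psi_k,\chi_k$ on $U$ such that
\[
\phi_k=A\psi_k+\eta\chi_k,\qquad|\psi_k|,|\chi_k|\le1,\qquad
\|A\|_{\HS}\le C\Phi(n),\qquad\eta\le\frac{C\Phi(n)}{\sqrt n}.
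\]
\end{lemma}

\begin{proof}
Let $\Omega=\{k/N:0\le k<N\}\times U\subset[0,1]^{m+1}$ and
$F(k/N,a)=\phi_k(a)$. We need $A$ as stated and a map $\psi$ on $\Omega$ with
$|\psi|\le1$ and $|F-A\psi|\le C\Phi(n)/\sqrt n$.

\medskip\noindent\emph{First case $(\sigma=0)$.}
Here $\Phi(n)=\sqrt n$, and we take $A=0$, $\psi=0$.

\medskip\noindent\emph{Second case $(0<\sigma<1/2)$.}
For $j\ge0$, partition $[0,1]^{m+1}$ into dyadic boxes with side $2^{-j}$ in
time and side $2^{-\lceil j/\theta\rceil}$ in each control direction. These
partitions are nested. Let $\mathcal B_j$ consist of the boxes of level $j$
that meet $\Omega$. Since $1+m/\theta=1/\sigma$, there are at most
$2^m2^{j/\sigma}$ of them.

For $B\in\mathcal B_j$, let $F_j$ be equal on $B\cap\Omega$ to the value of $F$
at one chosen point of that set, and put $F_{-1}=0$. By \eqref{phi},
$|F-F_j|\le(1+\sqrt m)2^{-j}$. So $F_j-F_{j-1}$ is a constant $c_{j,B}$ on
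$B\cap\Omega$, with $|c_{j,B}|\le C2^{-j}$. Set
\[
j_*=\lfloor\sigma\log_2n\rfloor,\qquad\beta=\frac1{2\sigma}-1>0,\qquad
\omega_j=(1-2^{-\beta})2^{-\beta(j_*-j)}\quad(0\le j\le j_*).
\]
For $j\le j_*$ and $B\in\mathcal B_j$, give $\psi$ the coordinate
$\sqrt{\omega_j}\,\mathbf 1_B$ and give $A$ the corresponding column
$c_{j,B}/\sqrt{\omega_j}$. Then $|\psi|^2=\sum_j\omega_j\le1$ and
$A\psi=F_{j_*}$. Hence $|F-A\psi|\le Cn^{-\sigma}=C\Phi(n)/\sqrt n$. Finally,
\[
\|A\|_{\HS}^2\le C\sum_{j\le j_*}\frac{2^{j/\sigma}4^{-j}}{\omega_j}
\le C2^{\beta j_*}\sum_{j\le j_*}2^{\beta j}
\le C2^{2\beta j_*}\le Cn^{1-2\sigma}.
\]

\medskip\noindent\emph{Third case $(\sigma=1/2)$.}
Now $m=\theta=1$, and $F$ is $\sqrt2$-Lipschitz on $\Omega\subset[0,1]^2$. By
Kirszbraun's theorem it extends to $[0,1]^2$ with the same constant, and the
extension satisfies $|F|\le3$. Reflecting, we obtain a $\sqrt2$-Lipschitz map
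on $\R^2$ that is even and $2$-periodic in each variable. Let $c_\xi\in\R^d$ be
its coefficients with respect to the functions
$E_\xi(z)=\cos(\pi\xi_1z_1)\cos(\pi\xi_2z_2)$, where $\xi_1,\xi_2\ge0$ are
integers. Parseval's identity, summed over the $d$ components, gives
\begin{equation}\label{pars}
\sum_\xi(1+|\xi|^2)|c_\xi|^2\le
C\int_{[0,1]^2}\big(|F|^2+|\partial_1F|^2+|\partial_2F|^2\big)\le C .
\end{equation}
The Fej\'er kernel $\frac1{2n}\sin^2(n\pi s/2)/\sin^2(\pi s/2)$ is a
probability density on $[-1,1]$. It is at most $1/(2ns^2)$, so its second
moment is at most $1/n$. Let $F^*$ be the convolution of $F$ with this kernel
in both variables. Then
\[
|F-F^*|\le\frac2{\sqrt n},\qquad
F^*=\sum_{\xi_1,\xi_2<n}c_\xi^*E_\xi,\qquad|c_\xi^*|\le|c_\xi| .
\]
Let $\Lambda=\sum_{\xi_1,\xi_2<n}(1+|\xi|^2)^{-1}\le C(1+\log n)$. Give $\psi$
the coordinates $E_\xi/\sqrt{\Lambda(1+|\xi|^2)}$ and give $A$ the columns
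$\sqrt{\Lambda(1+|\xi|^2)}\,c_\xi^*$, for $\xi_1,\xi_2<n$. Then $|\psi|\le1$
and $A\psi=F^*$, and $\|A\|_{\HS}^2\le C\Lambda$ by \eqref{pars}.
\end{proof}

The two lemmas together give the rounding that we need.

\begin{proposition}\label{prop:round}
Let $\mu_0,\dots,\mu_{N-1}$ be dyadic, let the maps $\phi_k$ satisfy
\eqref{phi}, and let $n=\min\{d,N\}$. There are random points $u^k$ of law
$\mu_k$ such that the sums $S_i=\sum_{k<i}\wt\phi_k$ satisfy
\begin{equation}\label{R1}
\E|S_i|^2\le C\Phi(n)^2\qquad(i\le N).
\end{equation}
Moreover, for all maps $w_k:U\to\R^d$ with $|w_k|\le1$,
\begin{equation}\label{R2}
|\E[\wt w_i\cdot S_i]|\le C,\qquad
\E\Big|\sum_{i<k<N}\wt w_k\Big|^2\le CN\qquad(i<N).
\end{equation}
\end{proposition}

\begin{proof}
Take the decomposition of Lemma~\ref{lem:fact}, and apply
Lemma~\ref{lem:round} to $\Psi_k=(\phi_k,\psi_k,\chi_k)/\sqrt3$. Part (c) for
the map $(w_i,0,0)$ gives the first inequality in \eqref{R2}. Part (b), with
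$w_k$ replaced by $0$ for $k\le i$, gives the second. Next,
\[
S_i=A\sum_{k<i}\wt\psi_k+\eta\sum_{k<i}\wt\chi_k .
\]
By (a), the first term has second moment at most $C\|A\|_{\HS}^2$. The second
moment of $\sum_{k<i}\wt\chi_k$ is at most $Cd$ by (a), and at most $CN$ by
(b). Therefore $\E|S_i|^2\le C(\|A\|_{\HS}^2+\eta^2n)\le C\Phi(n)^2$.
\end{proof}

Our last tool turns \eqref{H3} into a one-sided Taylor expansion. It is a
version of \cite[Lemma 4.2]{CI84}. We include the proof to show that the
constant does not depend on $d$.

\begin{lemma}\label{lem:super}
Let $G:\R^d\to\R$ be $\kappa$-Lipschitz, with
$\delta_z^2G\le2\kappa|z|^{1+\alpha}$ for all $z$. For each $x$ there is a
vector $q$ with $|q|\le\kappa$ such that
\[
G(x+z)\le G(x)+q\cdot z+c_\alpha\kappa|z|^{1+\alpha}\qquad\text{for all }z,
\]
where $c_0=1$ and $c_\alpha=1/(2^\alpha-1)$ for $\alpha>0$.
\end{lemma}

\begin{proof}
For $\alpha=0$ take $q=0$. Let $\alpha>0$, and suppose first that $G$ is
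differentiable at $x$. Put $q=\nabla G(x)$ and $r(z)=G(x+z)-G(x)-q\cdot z$. The
hypothesis at the point $x+z/2$ gives $r(z)\le2r(z/2)+2\kappa|z/2|^{1+\alpha}$.
By iteration,
\[
r(z)\le2^ir(2^{-i}z)+\kappa|z|^{1+\alpha}\sum_{l=1}^i2^{-l\alpha},
\]
and the first term tends to $0$ as $i\to\infty$. By Rademacher's theorem, an
arbitrary $x$ is a limit of points of differentiability. We then take for $q$ a
limit point of the gradients at those points.
\end{proof}

We can now prove the remaining side of \eqref{main}.

\begin{theorem}\label{thm:main}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3} with $\theta,\alpha\in[0,1]$, and
let $n=\min\{d,N\}$. Then
\[
V-v\le C\Big[\dt+\big(\Phi(n)\dt\big)^{1+\alpha}\Big]
\qquad\text{on }\R^d\times[0,T],
\]
where $C$ depends only on $K,T,\lambda,m,\theta,\alpha$.
\end{theorem}

\begin{proof}
We take the initial time $0$ and $\lambda=0$, and write $\Phi=\Phi(n)$. Every
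measurable control is a limit in measure of $U$-valued controls that are
constant on the intervals of a grid of step $2^{-\nu}\dt$, with $\nu$ varying.
By dominated convergence and Gr\"onwall's lemma, the costs converge too. Fix
one such step control $u$; its measures $\mu_k$ are dyadic. By
Proposition~\ref{prop:avg}, it suffices to find a random sequence $(u^k)$ whose
discrete cost \eqref{Jdt} satisfies
\begin{equation}\label{goal}
\E J^{\dt}\le\bar J(u)+C\dt+C(\Phi\dt)^{1+\alpha},
\end{equation}
because $V(x,0)\le\E J^{\dt}$.

\medskip\noindent\emph{First step (the trajectory).}
Let $\bar y^k$ be given by \eqref{avg}, and put $\phi_k(a)=f(\bar y^k,a,t_k)$.
We have $|\bar y^k-\bar y^l|\le K|t_k-t_l|$ and $|t_k-t_l|\le T|k-l|/N$. By
\eqref{H1} and \eqref{H2}, the maps $\phi_k$ satisfy \eqref{phi} after division
by a constant $C$. Proposition~\ref{prop:round} therefore gives $u^k$ of law
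$\mu_k$ such that \eqref{R1} and \eqref{R2} hold for
$S_i=\sum_{k<i}\wt\phi_k$.

Let $y^k$ be the Euler trajectory driven by $(u^k)$, and let
$e^k=y^k-\bar y^k$. Then
\begin{equation}\label{err}
e^k=\dt\,S_k+\dt\sum_{i<k}\rho^i,\qquad
\rho^i=f(y^i,u^i,t_i)-f(\bar y^i,u^i,t_i),\qquad|\rho^i|\le K|e^i| .
\end{equation}
Write $\|X\|=(\E|X|^2)^{1/2}$. By \eqref{R1},
$\|e^k\|\le C\Phi\dt+K\dt\sum_{i<k}\|e^i\|$. The discrete Gr\"onwall lemma and
Jensen's inequality give
\begin{equation}\label{ebound}
\|e^k\|\le C\Phi\dt,\qquad\E|e^k|^{1+\alpha}\le C(\Phi\dt)^{1+\alpha}
\qquad(k\le N).
\end{equation}

\medskip\noindent\emph{Second step (the adjoint equation).}
We define deterministic vectors $p^k$ backwards in time. Let $p^N$ be the
vector given by Lemma~\ref{lem:super} for $g$ at $\bar y^N$. Given $p^{k+1}$,
set
\[
H_k(z,a)=L(z,a,t_k)+p^{k+1}\cdot f(z,a,t_k).
\]
For each $a$, the function $H_k(\cdot,a)$ satisfies the hypotheses of the lemma
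with $\kappa=K(1+|p^{k+1}|)$. Let $q_k(a)$ be the resulting vector at
$\bar y^k$, and put
\[
\bar q_k=\int q_k\,d\mu_k,\qquad p^k=p^{k+1}+\dt\,\bar q_k .
\]
The integral is a finite sum. Since $1+|p^k|\le(1+K\dt)(1+|p^{k+1}|)$, all the
$p^k$ and $q_k(a)$ are bounded by $C$.

As $e^0=0$, summation by parts gives
\[
p^N\cdot e^N=\sum_{k<N}\big[p^{k+1}\cdot(e^{k+1}-e^k)-\dt\,\bar q_k\cdot e^k\big].
\]
We insert this in $g(y^N)-g(\bar y^N)\le p^N\cdot e^N+C|e^N|^{1+\alpha}$ and add
the running costs, obtaining
\[
J^{\dt}-\bar J(u)\le\dt\sum_{k<N}
\Big[H_k(y^k,u^k)-\int H_k(\bar y^k,a)\,d\mu_k(a)-\bar q_k\cdot e^k\Big]
+C|e^N|^{1+\alpha}.
\]
By the choice of $q_k$,
\[
H_k(y^k,u^k)\le H_k(\bar y^k,u^k)+q_k(u^k)\cdot e^k+C|e^k|^{1+\alpha}.
\]
Also $\E H_k(\bar y^k,u^k)=\int H_k(\bar y^k,a)\,d\mu_k(a)$, because $u^k$ has
law $\mu_k$. Taking expectations and using \eqref{ebound}, we arrive at
\begin{equation}\label{almost}
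\E J^{\dt}-\bar J(u)\le\dt\sum_{k<N}\E[\wt q_k\cdot e^k]+C(\Phi\dt)^{1+\alpha}.
\end{equation}

\medskip\noindent\emph{Third step (the correlation term).}
The sum in \eqref{almost} would vanish if the $u^k$ were independent. In our
construction they are correlated, and we control the sum by \eqref{R2}. From
\eqref{err},
\[
\dt\sum_{k<N}\E[\wt q_k\cdot e^k]
=\dt^2\sum_{k<N}\E[\wt q_k\cdot S_k]
+\dt^2\sum_{i<N}\E\Big[\rho^i\cdot\sum_{i<k<N}\wt q_k\Big].
\]
The maps $q_k$ are deterministic and bounded by $C$. By the first inequality in
\eqref{R2}, the first term is at most $CN\dt^2\le C\dt$. For the second term we
use the Cauchy--Schwarz inequality, \eqref{ebound}, the second inequality in
\eqref{R2}, and $\Phi\le\sqrt N$. They bound it by
\[
C\dt^2\cdot N\cdot\Phi\dt\cdot\sqrt N\le CN^2\dt^3\le C\dt .
\]
This proves \eqref{goal}.
\end{proof}

Theorems~\ref{thm:easy} and~\ref{thm:main} prove \eqref{main}. The state
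dimension can now be eliminated.

\begin{corollary}\label{cor:free}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. If
$(m,\theta,\alpha)\ne(1,1,0)$, then in every dimension $d$
\[
\sup|v-V|\le C\dt^{\gamma},\qquad
\gamma=\min\Big\{1,\ (1+\alpha)\Big(\frac12+\frac\theta{m+\theta}\Big)\Big\},
\]
and $\gamma=1$ exactly when $\alpha\ge(m-\theta)/(m+3\theta)$. If
$(m,\theta,\alpha)=(1,1,0)$, then $\sup|v-V|\le C\dt\sqrt{1+\log N}$.
\end{corollary}

\begin{proof}
Use $n\le N=T/\dt$ in \eqref{main}. For $\sigma<1/2$ this gives
$\Phi(n)\dt\le C\dt^{1/2+\sigma}$. For $\sigma=1/2$ and $\alpha>0$, the
quantity $\dt^\alpha\Phi(N)^{1+\alpha}$ is bounded. Finally, $\gamma=1$ means
$\alpha\ge(1-2\sigma)/(1+2\sigma)=(m-\theta)/(m+3\theta)$.
\end{proof}

\subsection*{Error estimate with discrete controls and pruning}

The perturbation arguments of \cite{SAF22} carry \eqref{main} over to the value
computed by the TSA.

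\begin{proposition}\label{prop:prune}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3} with $\theta>0$, and let $L$
satisfy the inequality in \eqref{H2} as well. Then
\[
|v(x,0)-V^P(x,0)|\le
C\Big[\dt+\big(\Phi(n)\dt\big)^{1+\alpha}+\Delta u^\theta+\frac{\ep}{\dt}\Big].
\]
\end{proposition}

\begin{proof}
Take $u^k\in U$ and $a^k\in U^{\Delta u}$ with $|u^k-a^k|\le\Delta u$. Let
$r_k$ be the distance at step $k$ between the Euler trajectory of $(u^k)$ and
the path of the pruned tree labelled by $(a^k)$. Then $r_0=0$ and
\[
r_{k+1}\le(1+K\dt)r_k+2K\dt\,\Delta u^\theta+\ep .
\]
Hence $r_k$ and the difference of the two costs are at most
$C(\Delta u^\theta+\ep/\dt)$. Every $(u^k)$ admits such a sequence $(a^k)$, and
every $(a^k)$ admits $u^k=a^k$. So the same bound holds for
$|V(x,0)-V^P(x,0)|$, and we conclude by \eqref{main}.
\end{proof}

Under these assumptions, the choices $\Delta u^\theta\le\dt^\gamma$ and
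$\ep\le\dt^{1+\gamma}$ preserve the bounds of Corollary~\ref{cor:free}.

\section{Test problems and lower bounds}\label{sec:tests}

We now check \eqref{main} against two test problems whose errors can be bounded
from below by hand. The second one depends on $d$, on $N$ and on time, so the
result is a worst-case statement for the class defined by
\eqref{H1}--\eqref{H3}.

\begin{theorem}\label{thm:low}
Let $m\ge1$, $\theta,\alpha\in[0,1]$, $T=1$, $\lambda=0$, $U=[0,1]^m$ and
$K=4\sqrt m$. There is $c>0$, depending only on $m$, such that for all
$d,N\ge1$ some data satisfying \eqref{H1}, \eqref{H2} and \eqref{H3} give
\[
|v(0,0)-V(0,0)|\ge c\Big[\dt+\big(n^{\frac12-\sigma}\dt\big)^{1+\alpha}\Big],
\qquad n=\min\{d,N\}.
\]
\end{theorem}

It is enough to produce each of the two terms by one example, and to choose the
example with the larger error.

\subsection*{Test 1: a running cost depending on time}

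Take $f=0$, $g=0$ and $L(x,a,t)=t$. Then $v(0,0)=1/2$ and $V(0,0)=(1-\dt)/2$,
which gives the first term. If $n\le3$, the second term is at most $3\dt$, and
this example already proves the theorem.

\subsection*{Test 2: a target requiring many short actions}

Let $n\ge4$, and set
\[
M=\big\lfloor(n/4)^{1/(m+\theta)}\big\rfloor,\qquad
\ell=\lceil M^\theta\rceil,\qquad R=\ell M^m .
\]
Then $M\ge1$ and $M^\theta\le\ell\le2M^\theta$, so
\begin{equation}\label{sizes}
2^{-m-3}n\le R\le n/2,\qquad M^{-\theta}\ge n^{-\sigma}.
\end{equation}
In particular, $R+1\le d$ and $\ell\le N$.

\medskip\noindent\emph{The dynamics.}
Divide $[0,1]$ into $\ell$ equal time intervals and $[0,\frac12]^m$ into $M^m$
equal cubes. Their products are $R$ boxes, indexed by $B=(i,j_1,\dots,j_m)$
with $0\le i<\ell$ and $0\le j_r<M$. Let $\omega(s)=\max\{0,1-|2s-1|\}$. The
vector field does not depend on $x$. It has the $R+1$ components
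\[
f_0(a)=\min\{1,2-2a_1\},\qquad
f_B(a,t)=M^{-\theta}\,\omega(\ell t-i)\prod_{r=1}^m\omega(2Ma_r-j_r),
\]
and its other components are zero.

Each $f_B$ vanishes outside the interior of its box. Hence the vector
$(f_B)_B$ has norm at most $M^{-\theta}$. It is Lipschitz in $t$ with constant
$2\ell M^{-\theta}\le4$, and in $a$ with constant $4\sqrt mM^{1-\theta}$. Its
increment between $a$ and $a'$ is therefore at most
\[
4\sqrt m\,M^{-\theta}\min\{1,M|a-a'|\}\le4\sqrt m\,|a-a'|^\theta .
\]
Moreover, $0\le f_0\le1$ and $|f_0(a)-f_0(a')|\le2|a-a'|^\theta$. Thus $f$
satisfies \eqref{H1}--\eqref{H3}.

\medskip\noindent\emph{The cost.}
Let $\tau=R\dt/8<1$. Let $x^*$ have the components $x_0^*=\tau$ and
$x_B^*=M^{-\theta}\dt/16$, the others being zero. Take
\[
L=0,\qquad g(x)=\min\{1,|x-x^*|^{1+\alpha}\}.
\]
The function $g$ is $2$-Lipschitz. With $p=1+\alpha\le2$, the parallelogram
identity and the concavity of $s\mapsto s^{p/2}$ give
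\[
|x+z|^p+|x-z|^p\le2(|x|^2+|z|^2)^{p/2}\le2|x|^p+2|z|^p .
\]
So $\delta_z^2g\le2|z|^{1+\alpha}$ where $g<1$, while $\delta_z^2g\le0$ where
$g=1$. All the assumptions hold.

\medskip\noindent\emph{The continuous problem.}
Consider a periodic control that spends a fraction $\tau/M^m$ of each period at
the centre of each of the $M^m$ cubes. It spends the rest of the period at
$(1,\dots,1)$, where $f=0$. As the period tends to $0$, the trajectory starting
from $0$ satisfies
\[
y_0(1)\to\tau,\qquad
y_B(1)\to\frac{\tau M^{-\theta}}{M^m}\int_0^1\omega(\ell t-i)\,dt
=\frac{\tau M^{-\theta}}{2R}=x_B^* .
\]
Therefore $v(0,0)=0$.

\medskip\noindent\emph{The discrete problem.}
Take any $(u^k)\in U^N$, and let $P$ be the number of indices $k$ with
$u^k\in[0,\frac12]^m$.

If $P\ge R/4$, then $y_0^N\ge R\dt/4$, because $f_0=1$ on that cube and
$f_0\ge0$ everywhere. Hence $|y^N-x^*|\ge R\dt/8$.

Suppose that $P<R/4$. Only these $P$ steps can change the components $y_B$, and
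each of them changes at most one. So at least $R/2$ of the components $y_B^N$
are zero, and $|y^N-x^*|\ge\sqrt{R/2}\,M^{-\theta}\dt/16$.

In both cases $|y^N-x^*|\ge\sqrt R\,M^{-\theta}\dt/32$, and this number is less
than $1$. By \eqref{sizes},
\[
V(0,0)\ge\Big(\frac{\sqrt R\,M^{-\theta}\dt}{32}\Big)^{1+\alpha}
\ge c\,\big(n^{\frac12-\sigma}\dt\big)^{1+\alpha}.
\]
This completes the proof of Theorem~\ref{thm:low}.\qed

\medskip
For $\sigma<1/2$ the lower bound has the same form as \eqref{main}. For
$\sigma=1/2$ and $\alpha>0$ both bounds are of order $\dt$. Taking $d=N$, we
see that the exponent $\gamma$ in Corollary~\ref{cor:free} cannot be increased.

\begin{rmk}
A more accurate integrator for the dynamics would not remove the second term.
Integrate Test 2 exactly, with a control that is constant on each
$[t_k,t_{k+1})$. Since $\dt\le1/\ell$, each of the $P$ steps changes at most
two components $y_B$. If $P<R/4$, at least $R/2$ of them still vanish, and the
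case $P\ge R/4$ is unchanged. The same lower bound follows.
\end{rmk}

\section{Conclusion and future work}\label{sec:con}

For data satisfying \eqref{H1}--\eqref{H3}, we have determined the worst-case
error of the time discretization behind the TSA as a function of $d$ and $N$,
up to a constant, for all $(m,\theta,\alpha)\ne(1,1,0)$. Without regularity in
the control, the exponent $\alpha=1$ of \cite{SAF22} is necessary for a first
order estimate that is uniform in $d$. With Lipschitz dependence on $m\ge2$
controls it can be lowered to $(m-1)/(m+3)$ and no further. With Lipschitz
dependence on one control, any positive exponent is enough.

Two questions remain. For one control and merely Lipschitz data, we have only
placed the worst-case error between $c\dt$ and $C\dt\sqrt{1+\log n}$. Also, our
constants depend on the Lipschitz constant of $f$, which grows with $d$ for
stiff systems such as a semidiscretized heat equation. A uniform estimate for
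those systems would need a separate treatment of the stiff part.

\end{document}
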